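# Finite-sample false discovery rate bounds for one-sided rank-sum and permutation tests with a shared control arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-arm trials compare several treatments with one control, so their p-values are dependent. For one-sided Gaussian tests this dependence is positive and the Benjamini–Hochberg (BH) procedure is valid. Rank-sum p-values can violate the usual positive regression condition. We nevertheless bound the false discovery rate (FDR) of BH in finite samples, for one-sided tests of the hypotheses that each arm is exchangeable with the control. Each subject's multivariate longitudinal record is first reduced to a score that does not use the arm labels, such as the average joint rank.

Suppose there are $A$ treatment arms, a proportion $\pi_0$ of them null, and at least $n_*$ subjects in every arm. Put $L^2=\log(eA/\alpha)$. With exact Wilcoxon p-values, the FDR at level $\alpha$ is at most $\pi_0\alpha[1+C\min\{1,L/\sqrt{n_*}\}]$ for all $A$ and all sample sizes, where $C$ is a large absolute constant. For $\alpha\le0.1$, the normal approximation to the Wilcoxon test with an explicit continuity correction gives FDR at most $\pi_0\alpha$. For permutation tests of arbitrary scores, the relative excess is $O(\delta L)$ when $\delta L$ is small, where $\delta$ bounds the score range in units of the permutation standard deviation. This order cannot be improved. The bounds also apply to the familywise error of the Hochberg and Hommel procedures.

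## 1. Introduction

Trials in neurodegenerative disease often follow several outcomes over several visits and compare more than one dose with a placebo. The Longitudinal Rank-Sum Test (LRST) [21], which builds on O'Brien's test [16], summarizes such data without a distributional model. Ghosh and Luo [8] extended it to multi-arm trials in order to avoid the power lost to Bonferroni's correction. Their maximum statistic tests, asymptotically, whether any dose works. The next question is which doses work, and with what error guarantee at the sample sizes actually used.

The standard tools for that question are the procedures of Benjamini and Hochberg [2], Hochberg [10] and Hommel [12]. There are two main ways to justify them under dependence. The first is to verify positive regression dependence (PRDS) or a related condition [3, 19]. This works for one-sided Gaussian comparisons with a control. Without a model, it works for arms containing one subject [1, 14]. The closest earlier result is that of Lee, Dobriban and Tchetgen Tchetgen [13], who prove PRDS for arms of any size when the test uses a single order statistic of each arm. That restriction costs power: under a Gaussian shift a median test has efficiency $2/\pi$, against $3/\pi$ for the rank sum.

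The second way is to change the procedure. One can divide its level by $1+1/2+\dots+1/A\approx\log A$ [3], or recalibrate it for each hypothesis [6]. Bounds that use only conditional independence given the control are studied in [22].

To our knowledge, none of these results removes the logarithmic factor for BH applied to ordinary rank-sum or permutation p-values. This is so even in Steel's setting [20], with one outcome and one visit. The difficulty is that a sample need not increase stochastically with its sum. Efron's theorem [5] gives such monotonicity for independent log-concave variables, but it fails for ranks (Section 3.1).

We prove three upper bounds without that monotonicity. Theorem 1 treats arbitrary scores. For a jointly ranked LRST whose score variance stays away from zero, its relative error vanishes whenever $\log(eA/\alpha)=o(n_*)$, for any number of visits and outcomes. Theorem 2 replaces the factor $\log A$ by an absolute constant for exact Wilcoxon p-values, with no restriction on the design. Theorem 3 achieves the constant one for $\alpha\le0.1$ by a continuity correction. All three concern one-sided tests of exchangeability, which is a stronger null hypothesis than the zero average effect tested in [8].

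Section 2 gives the setting and these theorems. Section 3 contains examples, including a matching lower bound for Theorem 1. Section 4 concludes, and the proofs are in Appendix A.

## 2. Methods

We first describe the scores and hypotheses. We then treat permutation tests of general scores, followed by Wilcoxon tests.

### 2.1. The LRST and blinded scores

The control arm has $m$ subjects, and treatment arm $a$ has $n_a$ subjects, for $a=1,\dots,A$. Write $N_a=m+n_a$ and $n_*=\min\{m,n_1,\dots,n_A\}$. Subject $i$ has a record $z_i=(z_{il})$, where $l$ runs over the $TK$ combinations of $T$ visits and $K$ outcomes. Large values are favorable.

The LRST ranks each coordinate and compares average ranks between arms. In [8] the ranks are recomputed for each treatment–control pair. We rank all subjects together, for a reason given in Section 3.3. Let $\hat F_l$ be the empirical mid-distribution function of coordinate $l$ over the whole trial. The *joint rank score* is

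$$s_i=\frac1{TK}\sum_{l}\hat F_l(z_{il}).\tag{1}$$

It is an affine function of the subject's average mid-rank. When $A=1$, its sum over the treatment arm is an affine function of the LRST numerator.

More generally, a *blinded score* is a real measurable function of the subject's record and the unordered collection of all records. For example, the coordinates in (1) may be given weights estimated from the pooled data. We attach independent uniform labels to the records and use them to order subjects with equal scores.

The null hypotheses are

$$H_a:\ \text{given the other arms, the $N_a$ records in arm $a$ and the control are exchangeable.}$$

This holds for independent random samples when arm $a$ has the control distribution. It also holds in a completely randomized trial when treatment $a$ changes no subject's outcomes. Nothing is assumed about the non-null arms. Let $I_0$ index the true hypotheses, and put $\pi_0=|I_0|/A$.

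At level $\alpha\in(0,1)$, BH rejects the hypotheses with the $R$ smallest p-values, where $R=\max\{r:p_{(r)}\le\alpha r/A\}$, or $R=0$ if there is no such $r$. The FDR is the expectation of the number of rejected true hypotheses divided by $\max(R,1)$. Throughout,

$$L=\sqrt{\log(eA/\alpha)},$$

and $c,C$ denote positive absolute constants whose values may change.

### 2.2. Permutation tests of general scores

Let $p_a$ be the usual one-sided permutation p-value. It is the proportion of $n_a$-subsets of arm $a$ and the control whose score sum is at least that of arm $a$. Let $\sigma_a$ be the standard deviation of this permutation distribution, and define

$$\delta_a=\frac{\text{range of the scores in arm $a$ and the control}}{\sigma_a},$$

with $\delta_a=\infty$ if $\sigma_a=0$. For bounded scores with nondegenerate variance, $\delta_a=O(n_*^{-1/2})$.

**Theorem 1.** *There are absolute constants $c,C$ such that, for every blinded score and every $0<\delta\le c/L$, BH applied to $p_1,\dots,p_A$ satisfies*

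$$\mathrm{FDR}\le\pi_0\alpha\Big\{1+C\delta L+(1+\log A)\max_{a\in I_0}P(\delta_a>\delta)\Big\}.$$

The scores may be skewed, multimodal or heavily tied. For the LRST, the last term can be absorbed into the second.

**Corollary 1.** *Use the score (1), and suppose that the arms are independent random samples. Let $F_l=E\hat F_l$, and let $\tau^2>0$ be the variance of $(TK)^{-1}\sum_lF_l(X_l)$ for a control record $X$. If $L\le c\tau\sqrt{n_*}$, then*

$$\mathrm{FDR}\le\pi_0\alpha\Big(1+\frac{CL}{\tau\sqrt{n_*}}\Big).$$

### 2.3. Wilcoxon tests for any number of arms

Let $W_a$ count the pairs of a subject in arm $a$ and a control subject in which the former has the higher score, with ties broken by the labels. Let $p_a^W$ be the exact upper-tail Mann–Whitney p-value. With one continuous outcome, these are the usual many-to-one Wilcoxon p-values.

**Theorem 2.** *There is an absolute constant $C$ such that, for every blinded score, all sample sizes, all $A$ and all $\alpha\in(0,1)$, BH applied to $p_1^W,\dots,p_A^W$ satisfies*

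$$\mathrm{FDR}\le\pi_0\alpha\Big[1+C\min\Big\{1,\frac{L}{\sqrt{n_*}}\Big\}\Big].$$

Thus the FDR inflation is bounded over all designs. The constant produced by the proof is far too large for numerical use. For a usable guarantee, put $\bar\Phi=1-\Phi$ and define

$$\tilde p_a=\bar\Phi\left(\frac{W_a-mn_a/2-3N_a/2}{\sqrt{mn_a(N_a+1)/12}}\right).\tag{2}$$

This is the usual normal approximation, with continuity correction $3N_a/2$ in place of $1/2$. The correction lowers the standardized statistic by at most $\sqrt{27(1/m+1/n_a)}$, whatever the number of arms.

**Theorem 3.** *For every blinded score, all sample sizes, all $A$ and all $\alpha\le0.1$, BH applied to $\tilde p_1,\dots,\tilde p_A$ satisfies $\mathrm{FDR}\le\pi_0\alpha$.*

**Remark 1.** The proofs also apply when BH is run on the arms in $I_0$ alone. Its FDR is then the probability that Simes' test rejects $\bigcap_{a\in I_0}H_a$. The Hochberg and Hommel procedures make a false rejection only on that event. Hence each bound above, with $\pi_0$ replaced by one, bounds their familywise error under every configuration of true hypotheses.

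**Remark 2.** Suppose the arms are independent random samples and the score is a fixed function of the record. Then Theorems 2 and 3 also cover null arms whose scores are stochastically smaller than those of the control. Raising such an arm's scores to the control distribution can only lower its p-value, and it leaves the threshold $t_a$ in Lemma 1 unchanged.

The proofs are given in A.1–A.4.

## 3. Examples

### 3.1. Wilcoxon p-values need not be PRDS

Take $m\ge7$ and $n_1=3$. Allocate $m+3$ fixed distinct scores at random between the control and arm 1. Let arm 2 be a single subject whose score lies between the second and third largest of these scores.

For each subject in arm 1, count the controls with a higher score. Given $3m-W_1=6$, these counts form a uniform choice among the seven partitions of 6 into at most three parts. Given $3m-W_1=7$, they are uniform over the eight such partitions of 7.

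The event $p_2^W\ge3/(m+1)$ occurs exactly when all three counts are at least two, that is, for $(2,2,2)$ and $(3,2,2)$ respectively. Its conditional probability therefore falls from $1/7$ to $1/8$ as $p_1^W$ increases. This violates PRDS as defined in [3].

### 3.2. The rate in Theorem 1 is sharp

**Theorem 4.** *There are absolute constants $c_1,c_2,C_1>0$ with the following property. Fix $\alpha\in(0,1)$, let $n$ be even and sufficiently large, and suppose $C_1\log n\le L^2\le c_1n$. Then there is a trial with $I_0=\{1\}$, $m=n_1=n$ and $\delta_1\le5/\sqrt n$ in which BH applied to the permutation p-values has*

$$\mathrm{FDR}\ge\pi_0\alpha\,(1+c_2L/\sqrt n).$$

For general scores, the relative excess therefore need not vanish when $\log A$ is proportional to the sample size. The proof is in A.5.

### 3.3. Why the coordinates are ranked jointly

Consider three outcomes at one visit, with equal arm sizes. Let the control and dose 1 have the law of $(U,U,-U)$, where $U$ is uniform on $(0,1)$. Let dose 2 have the law of $(2,-2,-U)$.

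Under pairwise ranking, the LRST numerator for dose 1 is a positive multiple of the centered Wilcoxon statistic for $U$. For dose 2 it is a negative multiple. The studentized statistics thus have limiting correlation $-1/2$. Here $\pi_0=1/2$, and in the Gaussian limit

$$\mathrm{FDR}=\frac\alpha2\big\{P(p_2>\alpha\mid p_1\le\alpha/2)+P(p_2\le\alpha\mid p_1\le\alpha)\big\}>\frac\alpha2 .$$

So the pairwise LRST can exceed $\pi_0\alpha$ even asymptotically.

### 3.4. Size of the continuity correction

The placebo and high-dose groups of the Bapineuzumab 301 analysis in [8] have 324 and 205 subjects. There the correction in (2) is 0.46 standard deviations, and with only two doses Bonferroni's method is preferable.

Theorem 3 is useful in larger studies with many arms. With 5000 subjects per arm, the correction is 0.10 standard deviations. It multiplies the p-value at a standardized statistic of 3 by about 1.4, whereas the correction of [3] for 100 arms multiplies it by 5.2.

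## 4. Conclusion

For one-sided tests of exchangeability with a shared control, BH with ordinary Wilcoxon p-values has bounded FDR inflation for every design. An explicit continuity correction removes the inflation at levels up to 0.1. For the jointly ranked LRST with nondegenerate score variance, the inflation vanishes at fixed $\alpha$ as long as the number of arms is subexponential in the arm size.

We have not determined whether exact Wilcoxon p-values always give $\mathrm{FDR}\le\pi_0\alpha$. Theorem 4 shows that the corresponding statement for general scores is false. Two-sided tests and the weak null hypothesis of [8] are not covered.

## Appendix A. Proofs

### A.1. Two lemmas

Fix $N=m+n$ and scores $s_1\le\dots\le s_N$. Let $B$ be a uniform $n$-subset of $\{1,\dots,N\}$, and let $S$ be $\sum_{i\in B}s_i$ minus its mean.

An *up-swap* $B\to B'$ replaces some $i\in B$ by some $j\notin B$ with $j>i$. Its *length* is $j-i$, and its reverse is a *down-swap*. Write $\Delta=s_j-s_i$, $S'=S+\Delta$ and $\nabla f=f(B')-f(B)$.

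Call $f$ *increasing* if $\nabla f\ge0$ for all up-swaps. This is monotonicity for the coordinatewise order on sorted subsets, so it suffices to check swaps of length one.

The first lemma is the standard leave-one-out reduction; compare [4].

**Lemma 1.** *For each of the three kinds of p-value in Section 2,*

$$\mathrm{FDR}=\frac\alpha A\sum_{a\in I_0}E\,\frac{1\{p_a\le t_a\}}{t_a},\qquad \frac\alpha A\le t_a\le\alpha .$$

*For $a\in I_0$, condition on the other arms and on the unordered labeled records of arm $a$ and the control. The set $B$ of positions of arm $a$ among these ordered records is then uniform, and $t_a$ is an increasing function of $B$.*

*Proof.* Let $R_a$ be the number of rejections when $p_a$ is replaced by zero, and put $t_a=\alpha R_a/A$. BH rejects $H_a$ exactly when $p_a\le t_a$, and in that case $R=R_a$. This gives the identity.

The conditioning fixes the score of every record, because the score is blinded. Under $H_a$ the set $B$ is uniform. An up-swap replaces one control subject by a lower one, so it cannot decrease $W_b$ for $b\ne a$.

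The permutation p-value $p_b$ is the proportion of subsets $D$ for which the score sum of the controls in $D$ is at least the score sum of the arm-$b$ subjects outside $D$. It cannot increase when a control score is lowered. Thus an up-swap cannot increase any other p-value, and cannot decrease $R_a$. ∎

It therefore suffices to bound

$$\mathcal R=E\,\frac{1\{p(B)\le t(B)\}}{t(B)}$$

for increasing $t$ with values in $[\alpha/A,\alpha]$. The ratio is at most $1\{p\le\alpha\}/\max(p,\alpha/A)$. Hence every valid p-value satisfies

$$\mathcal R\le1+\log A.\tag{3}$$

The main tool is a substitute for Russo's formula [18]. Put $\Lambda(\beta)=\log Ee^{\beta S}$, and let $\mu_\beta$ be the law with density $e^{\beta S-\Lambda(\beta)}$ relative to the uniform law. Write $E_\beta$ and $P_\beta$ for its expectation and probability. Given a weight function $r$, define

$$\mathcal E_\beta(f)=\sum_{B\to B'}r(\Delta)\min\{\mu_\beta(B),\mu_\beta(B')\}\,\nabla f,$$

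$$D_\beta f=\frac{d}{d\beta}E_\beta f=\mathrm{Cov}_\beta(f,S).$$

**Lemma 2.** *Let $f$ be increasing.*

*(i) If $s_N-s_1\le\delta$ and $r(d)=d/N$, then*

$$(1-2|\beta|\delta)D_\beta f\le\mathcal E_\beta(f)\le D_\beta f.$$

*In the remaining parts, $s_i=i$.*

*(ii) If $\beta<0$ and $r=1$, then $\mathcal E_\beta(f)\le2D_\beta f$.*

*(iii) If $q=e^\beta<1$ and $r(d)=(1-q^N)/(1-q^d)$, then $\mathcal E_\beta(f)\ge D_\beta f$.*

*(iv) If $r(d)=(N-d)e^{|\beta|d/2}$, then $\mathcal E_\beta(f)\le Ne^{|\beta|N/2}D_\beta f$.*

*Proof.* Sorted subsets form a distributive lattice, and $S(B_1\vee B_2)+S(B_1\wedge B_2)=S(B_1)+S(B_2)$. By the FKG inequality [7], increasing functions have nonnegative covariance under $\mu_\beta$.

Collecting the coefficient of $f(B)$ gives $\mathcal E_\beta(f)=E_\beta(f\Psi)$, where

$$\Psi(B)=\sum_{i\in B,\,j\notin B}\psi(s_i-s_j),\qquad\psi(d)=\mathrm{sgn}(d)\,r(|d|)\min(1,e^{-\beta d}).$$

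Taking $f=1$ shows that $E_\beta\Psi=0$. If $\nabla\Psi\le\lambda\Delta$ for all swaps of length one, then $\lambda S-\Psi$ is increasing, and so $\mathcal E_\beta(f)\le\lambda D_\beta f$. Lower bounds on $\nabla\Psi$ transfer in the same way.

Consider the swap of $k$ for $k+1$. Then $\nabla\Psi$ equals $\psi(\Delta)-\psi(-\Delta)$ plus one increment of $\psi$ over an interval of length $\Delta$ for each of the other $N-2$ positions.

In (i), $N\psi'(d)$ equals either $1$ or $(1-|\beta d|)e^{-|\beta d|}$. Both lie in $[1-2|\beta|\delta,1]$ for $|d|\le\delta$, which proves (i).

For $s_i=i$, put $\psi_\pm(d)=|\psi(\pm d)|$. The increment is

$$\nabla\Psi=\psi_+(1)+\psi_-(1)+\Big(\sum_{d=1}^{k-1}+\sum_{d=1}^{N-k-1}\Big)\{\psi_\pm(d+1)-\psi_\pm(d)\},$$

where the sign in each summand depends on $B$.

In (ii), both $\psi_\pm$ are nonincreasing and at most one, so $\nabla\Psi\le2$.

In (iii), $\psi_+=r$ and $\psi_-=r-(1-q^N)$. The sums telescope to give $\nabla\Psi=r(k)+r(N-k)-(1-q^N)\ge1$.

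In (iv), put $u=|\beta|/2$. The two functions are $(N-d)e^{\pm ud}$. Their increments are at most $-1+(N-1)(e^{u(d+1)}-e^{ud})$; for the minus sign, note that the increment is at most $-e^{-ud}\le-1+ud$. Therefore

$$\nabla\Psi\le(N-1)(e^{uk}+e^{u(N-k)})-(N-2)\le Ne^{uN}.\qquad∎$$

We also use the following observation. Let $f=\chi(S,t)$, where $t$ is increasing and $\chi$ is nondecreasing in both arguments. For an up-swap with midpoint $y=(S+S')/2$ and $t'=t(B')$,

$$\nabla f\ge\{\chi(y,t)-\chi(S,t)\}+\{\chi(S',t')-\chi(y,t')\}.\tag{4}$$

Both terms are nonnegative, and each involves the threshold at one endpoint only. We assign each term to that endpoint.

### A.2. Proof of Theorem 1 and Corollary 1

Center and scale the scores so that $\sum s_i=0$ and

$$ES^2=\frac{mn}{N(N-1)}\sum_i s_i^2=1.$$

Suppose their range is at most $\delta$, where $\delta L\le c$. The display implies $1/N\le\delta^2$. By Lemma 1 and (3), it is enough to prove

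$$\mathcal R\le1+C\delta L.\tag{5}$$

Write $G(x)=P(S\ge x)$, so that $p=G(S)$. Put $b=1/(2\delta)$, and use the weights of Lemma 2(i).

*Step 1: a smooth version of $G$.* Lemma 2(i) at $\beta=0$ gives

$$g(x):=\frac1NE\sum_{B'}\Delta\,1\{S<x\le S'\}=E[S\,1\{S\ge x\}],$$

where the sum is over up-swaps from $B$. This is the density of the zero-bias transform $S^*$ of $S$ [9], and $E[Se^{\beta S}]=\beta Ee^{\beta S^*}$.

By its definition, $g$ can be sampled as follows. Choose a pair $i<j$ with probability proportional to $(s_j-s_i)^2$. Add a uniform point of $[s_i,s_j]$ to the score sum of a uniform $(n-1)$-subset of the other positions.

That subset can be obtained from $B\setminus\{i,j\}$ by adding or deleting one uniformly chosen element when necessary. In each case $S^*-S$ is a difference of two points of $[s_1,s_N]$, so $|S^*-S|\le\delta$. With $G^*(x)=\int_x^\infty g$, we obtain

$$G^*(x+\delta)\le G(x),\qquad e^{-|\beta|\delta}\le\Lambda'(\beta)/\beta\le e^{|\beta|\delta}.\tag{6}$$

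In particular, $\beta\Lambda'(\beta)\ge\beta^2/2$ and $\beta^2/4\le\Lambda(\beta)\le\beta^2$ for $|\beta|\le b$.

Let $Q$ be $\sum_{i\in B}s_i^2/\delta$ minus its mean. This sample sum has variance at most one and score range at most $\delta$. The same argument gives $\log Ee^{\beta Q}\le\beta^2$ for $|\beta|\le b$.

For $Y=|S|$ or $Y=|Q|$, it follows that $Ee^{LY}\le e^{2L^2}$, and hence $E(Y-3L)_+\le e^{-L^2}$. Consequently

$$E(\xi Y)\le3L\,E\xi+1\qquad\text{whenever }0\le\xi\le e^{L^2}.\tag{7}$$

*Step 2: integration over the tilt.* Define

$$\omega(x)=\int_{-b}^be^{\beta x-\Lambda(\beta)}d\beta,\qquad\Omega(B,B')=\int_{-b}^b\min(e^{\beta S},e^{\beta S'})e^{-\Lambda(\beta)}d\beta .$$

Let $\langle\cdot\rangle$ denote averaging against the normalized integrand of $\omega(x)$. Integration by parts gives $\langle\beta(\Lambda'(\beta)-x)\rangle\le1$. Hence $\langle\beta^2\rangle/2\le1+|x|\langle|\beta|\rangle$, and so $\langle|\beta|\rangle\le2(1+|x|)$. This yields $|(\log\omega)'(x)|\le2(1+|x|)$ and

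$$1-2\delta(1+|x|)\le\Omega(B,B')/\omega(x)\le1\qquad(S\le x\le S').\tag{8}$$

For increasing $f$ with values in $[0,1]$, integrating Lemma 2(i) over $[-b,b]$ gives

$$\frac1b\int_0^b(E_\beta f-E_{-\beta}f)\,d\beta\ \le\ \frac1NE\sum_{B'}\Delta\,\Omega\,\nabla f\ \le\ 1.\tag{9}$$

Take $f=1\{S\ge x\}$. For $0\le\beta\le b$, both $P_\beta(S<x)$ and $P_{-\beta}(S\ge x)$ are at most $\min(1,e^{\beta|x|-\beta^2/4})$. The left side of (9) is therefore at least $1-C\delta(1+|x|)$. Combining this with (8),

$$|\omega(x)g(x)-1|\le C\delta(1+|x|)\qquad\text{if }\delta(1+|x|)\le1/4.\tag{10}$$

Choose $x_0=c_0/\delta$, with $c_0$ a small absolute constant, and take $c\le c_0/4$. For small enough $c_0$, the error terms in (8) and (10) are at most $1/10$ on $|x|\le x_0+\delta$. By the bound on $(\log\omega)'$, we can also ensure

$$g(y)\le2g(x)\qquad(|x|\le x_0,\ |y-x|\le\delta).\tag{11}$$

*Step 3: the test function.* Put $\xi=1\{p\le t,\ |S|\le x_0\}/t$. Since $1/t\le e^{L^2}$ and $L\le x_0/4$, Chernoff's bound gives

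$$\mathcal R-E\xi\le2e^{L^2-x_0^2/4}\le C\delta .$$

Consider a subset with $\xi>0$, sum $x$ and threshold $t$. Applying (7) to $1\{S\ge x\}/t$, with $x$ and $t$ fixed, gives $g(x)\le4Lt$. By (6) and (11),

$$G^*(x-\delta)\le\kappa t,\qquad\kappa=1+16\delta L.\tag{12}$$

Apply the upper bound in (9) to $f=\{1-G^*(S)/(\kappa t)\}_+$, and split the increments using (4).

At a subset with $\xi>0$, (12) shows that the positive part is inactive along each adjacent half-swap, up or down. The term assigned to that subset is thus $(\kappa t)^{-1}$ times the integral of $g$ over an interval of length $\Delta/2$. On this interval, (8) and (10) give $\Omega g\ge1-C\delta(1+|S|)\ge0$. Hence

$$\kappa\ge E\big[\xi V\{1-C\delta(1+|S|)\}\big],\qquad V=\frac1{2N}\sum_{i\in B,\,j\notin B}(s_i-s_j)^2 .$$

Expanding the square,

$$V=1-\frac1N+\frac{m-n}{2N}\,\delta Q+\frac{S^2}N\ \ge\ 1-\delta^2-\delta|Q| .$$

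Replace $V$ by $\min(V,1)$ and use (7). This gives

$$\kappa\ge E\xi-C\delta\,E[\xi(1+|S|+|Q|)]\ge E\xi-C\delta L(1+E\xi).$$

For small $c$, this proves (5) and Theorem 1. ∎

*Proof of Corollary 1.* Let $M$ be the total number of subjects. Replacing each $\hat F_l$ by $F_l$ changes every score by at most

$$\eta=(TK)^{-1}\sum_l\|\hat F_l-F_l\|_\infty.$$

Symmetrization and the maximal inequality for random walks give $E\eta\le C/\sqrt M$. Changing one record changes $\eta$ by at most $1/M$. Since $M\tau^2\ge1/c^2$, the bounded differences inequality gives $P(\eta>\tau/8)\le e^{-M\tau^2/128}$ for small $c$.

For $a\in I_0$, the $N_a$ modified scores are independent and identically distributed in $[0,1]$, with variance $\tau^2$. By [15, Theorem 10], their sample standard deviation falls below $\tau-\epsilon$ with probability at most $e^{-(N_a-1)\epsilon^2/2}$. Take $\epsilon=\tau/4$.

Outside an event of probability $2e^{-n_*\tau^2/128}$, the actual scores therefore have sample standard deviation at least $\tau/2$. In that case $\delta_a\le\delta:=3/(\tau\sqrt{n_*})$. The last term in Theorem 1 is at most $2L^2e^{-n_*\tau^2/128}\le C\delta^2L^2$, and the result follows. ∎

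### A.3. Proof of Theorem 2

For rank scores the standardized range is at most $\sqrt{24/\min(m,n)}$. In view of (5), it remains to prove $\mathcal R\le C$ for all $m$ and $n$.

Let $W$ count the pairs $i\in B$, $j\notin B$ with $i>j$. Reflection of the positions and complementation of $B$ both reverse the order and replace $W$ by $mn-W$. Using one of them, we may assume that $n\le m$, that $t$ is *decreasing*, and that $p=F(W)$, where $F(v)=P(W\le v)$.

Put $\rho(v)=P(W=v)$. We use two classical facts. First, $\rho$ is symmetric about $mn/2$ and unimodal, by Sylvester's theorem; see [17]. Second,

$$Z(q):=Eq^W=\binom Nn^{-1}\prod_{i=1}^n\frac{1-q^{m+i}}{1-q^i}.\tag{13}$$

The event $W=0$ contributes at most 1 to $\mathcal R$, and the event $F(W)>1/4$ contributes at most 4. Fix an integer $v\ge1$ with $F(v)\le1/4$, so that $v<mn/2$. Define

$$\ell=\ell(v)=\max(\sqrt v,v/n),\qquad d=v/\ell=\min(\sqrt v,n),$$

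$$\Gamma(v)=\min\{F(v),\ell\rho(v)\}.$$

Then $1\le d\le\ell\le\min(v,m)$. The function $\ell(\cdot)$ is nondecreasing and 1-Lipschitz on $[1,\infty)$.

*Step 1: counting swaps.* Let $h_k^+$ and $h_k^-$ count the up-swaps and down-swaps of length $k$ from $B$.

List the down-swaps of length $k$ from left to right. The element removed by any one of them exceeds the non-element inserted by it and by each earlier one. Hence $h_k^-(h_k^-+1)/2\le W$. Telescoping within residue classes modulo $k$ gives $h_k^+-h_k^-\le k$. Therefore

$$h_k^+\le\min(n,k+\sqrt{2v})\le d(2+k/\ell)\qquad\text{if }W\le v.\tag{14}$$

We also claim that

$$\text{if $W=v$, at least $v/6$ up-swaps have length in $[\ell/4,8\ell]$.}\tag{15}$$

Suppose first that $4\ell>m$. There are $mn-v\ge mn/2$ up-swaps, and at most $mn/4$ have length at most $m/4$. The remaining ones have length in $(m/4,N)\subset[\ell/4,8\ell]$.

Now suppose that $4\ell\le m$. Let $\lambda_r$ count the non-elements below the $r$th largest element of $B$, so that $\lambda_r\le v/r$. For $j>\lambda_r$, replacing this element by the $j$th smallest non-element is an up-swap with length between $j-\lambda_r$ and $j+r$.

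There are at least $d/3$ integers $r\in[d/2,d]$, and at least $\ell/2$ integers $j\in(3\ell,4\ell]$. All the resulting swaps have length in $[\ell,5\ell]$. This proves (15).

*Step 2: growth of $F$.* Give the swap between positions $i$ and $i+1$ the weight $i(N-i)$, as in [17]. At any $B$, the total weight of the up-swaps of length one minus that of the down-swaps of length one is

$$\sum_{i\in B}(N+1-2i)=mn-2W.$$

Sum this identity over subsets with $W<u$. Only the swaps between levels $u-1$ and $u$ remain.

A subset at level $u$ has at most $\sqrt{2u}$ down-swaps of length one, and its $r$th largest element is at most $n+\lambda_r$. Their total weight is therefore at most $N(n\sqrt{2u}+u)\le5mn\,\ell(u)$. It follows that

$$\rho(u)\ge\frac{F(u-1)}{10\,\ell(u)}\qquad(1\le u\le mn/4).\tag{16}$$

Fix an absolute constant $M_0$ with $\log(1+M_0/2)\ge40$. Call $v$ *central* if $m\le4(M_0+2)\ell$, and in that case set $\gamma_1=0$. Otherwise set $J=\lceil M_0\ell\rceil$ and $\gamma_1=(\log2)/J$. We claim that in both cases

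$$P_{-\gamma_1}(W>v)\ge\frac12,\qquad\sum_{j=0}^{2N}\rho(v-j)(1+j/\ell)\le C\,\Gamma(v).\tag{17}$$

In the central case, these follow from $F(v)\le1/4$, $N\le C\ell$ and unimodality.

In the other case, $v+J\le(M_0+2)v\le mn/4$, so (16) applies up to $v+J$. It gives

$$F(v)\le11\ell\rho(v),\qquad F(v-j)\le e^{-j/(11\ell)}F(v),$$

$$P(v<W\le v+J)\ge F(v)\sum_{i=1}^J\frac1{10(\ell+i)}\ge4F(v).$$

Given $W\le v$, the deficit $v-W$ is thus stochastically smaller than an exponential variable with mean $11\ell$. This proves the second part of (17).

Since $\gamma_1\le1/(22\ell)$, the same comparison gives $E[e^{\gamma_1(v-W)};W\le v]\le2F(v)$. The corresponding expectation over $W>v$ is at least $4F(v)e^{-\gamma_1J}=2F(v)$. This proves the first part.

*Step 3: a lower bound for the integrated tilt.* Write $q=e^{-\gamma}$. We show that

$$w(v):=\int_0^{8/\ell}\frac{q^v}{Z(q)}\,d\gamma\ \ge\ \frac c{v\,\Gamma(v)}.\tag{18}$$

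By (13),

$$E_{-\gamma}W\le\sum_{i=1}^n\frac i{e^{\gamma i}-1}\le\min\Big(\frac n\gamma,\frac{\pi^2}{6\gamma^2}\Big).$$

Because $v=\min(n\ell,\ell^2)$, this is at most $v/8$ at $\gamma=8/\ell$.

Let $f$ be the function of $W$ that is zero below $v-\ell/2$, one above $v$, and linear in between. It vanishes for $W\le v/2$, so Markov's inequality gives $E_{-8/\ell}f\le1/4$. By (17), $E_{-\gamma_1}f\ge1/2$. With the weights of Lemma 2(iii), we get

$$\frac14\le\int_{\gamma_1}^{8/\ell}\mathcal E_{-\gamma}(f)\,d\gamma.\tag{19}$$

Consider a swap of length $k$ from level $v-j$. It has $\nabla f\le\min(1,2k/\ell)$. Also $\nabla f=0$ unless $j\ge1$ and $k>j-\ell/2$, and these conditions force $j\le2N$. For $\gamma_1<\gamma\le8/\ell$,

$$\frac{1-q^N}{1-q^k}\min(1,2k/\ell)\le C,\qquad\sum_{\substack{1\le k<N\\k>j-\ell/2}}q^{k-j}(2+k/\ell)\le C\ell(1+j/\ell).$$

To see these bounds, first note that $q^{k-j}\le e^4$ throughout the sum. In the central case, use $(1-q^N)/(1-q^k)\le N/k$ and $N\le C\ell$. Otherwise $\gamma\ge c/\ell$; use $(1-q^k)^{-1}\le1+1/(\gamma k)$ and sum the geometric series.

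Together with (14), (17) and $d\ell=v$, the bounds give

$$\mathcal E_{-\gamma}(f)\le C\,\frac{q^v}{Z(q)}\,v\sum_{j=0}^{2N}\rho(v-j)(1+j/\ell)\le C\,\frac{q^v}{Z(q)}\,v\,\Gamma(v).$$

Substitution in (19) proves (18).

*Step 4: the test function.* Now take $f=\min\{1,F(W)/(2t)\}$, which is increasing. Integrating Lemma 2(ii) over $\beta<0$ gives

$$E\sum_{B'}\nabla f\int_0^\infty\frac{q^{W(B')}}{Z(q)}\,d\gamma\le2.\tag{20}$$

Let $W(B)=v\ge1$, with $F(v)\le\min\{t(B),1/4\}$. For every $k\ge1$,

$$F(v+k)-F(v)\ge\min\{k\rho(v),F(v)\}.$$

Indeed, unimodality applies when $v+k\le mn-v$, and otherwise $F(v+k)\ge3/4$.

Each swap in (15) therefore has $\nabla f\ge\Gamma(v)/(8t(B))$. Its integral in (20) is at least $e^{-64}w(v)$. By (15) and (18), the sum over $B'$ in (20) is at least $c/t(B)$.

Taking expectations shows that these subsets contribute at most $2/c$ to $\mathcal R$. Hence $\mathcal R\le C$, and Lemma 1 completes the proof. ∎

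### A.4. Proof of Theorem 3

Return to the upper tail and increasing $t\le0.1$. We prove $\mathcal R\le1$. Put

$$\sigma^2=mn(N+1)/12,\qquad z=S/\sigma,\qquad\delta=N/\sigma,$$

so that $\tilde p=\bar\Phi(z-3\delta/2)$. Let $\phi$ be the standard normal density and $y_0=\bar\Phi^{-1}(0.1)$. Then $y_0>1.28$ and $\phi(y_0)<0.18$.

The event $\tilde p\le t$ is empty unless $mn>3N$, so we may assume $N\ge13$. Since $\delta^2\ge48/(N+1)$, we then have $(N-1)/N\ge e^{-0.1\delta}$.

*Step 1: two bounds for ranks.* The derivative of $\log(\sinh x/x)$ is at most $x/3$ for $x>0$. Hence (13) gives

$$\Lambda(\beta)\le\frac{\beta^2}{24}\sum_{i=1}^n\{(m+i)^2-i^2\}=\frac{\sigma^2\beta^2}2.\tag{21}$$

The matrix with entries $|i-j|(N-|i-j|)$ is circulant. Its eigenvalue on constant vectors is $N(N^2-1)/6$. Its other eigenvalues are $-N/\{2\sin^2(\pi r/N)\}<0$ for $r=1,\dots,N-1$. Splitting the indicator of $B$ into its mean and a centered part gives, for every $B$,

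$$\sum_{i\in B,\,j\notin B}|i-j|(N-|i-j|)\ge\frac{mn(N^2-1)}6=2(N-1)\sigma^2.\tag{22}$$

*Step 2: integration over the tilt.* For a swap of length $k$, the weight in Lemma 2(iv) equals $(N-k)\{\mu_\beta(B)\mu_\beta(B')\}^{1/2}$. Let $y$ be the midpoint of the swap on the $z$ scale.

Divide the inequality in Lemma 2(iv) by $Ne^{|\beta|N/2}$, integrate over $\beta\in\mathbb R$, and use (21). For increasing $f$ with values in $[0,1]$, this gives

$$E\sum_{B'}\frac{N-k}{N\sigma}\,\omega(y)\,\nabla f\le1,\qquad\omega(y)=\int_{\mathbb R} e^{\theta y-|\theta|\delta/2-\theta^2/2}d\theta.\tag{23}$$

If $u=y-\delta/2\ge y_0$, then

$$\begin{aligned}\omega(y)\phi(u)&=1-\phi(u)\int_0^\infty e^{-\theta u-\theta^2/2}(1-e^{-\theta\delta})\,d\theta\\&\ge1-\min(0.18\delta,0.1)\ \ge\ e^{-0.2\delta}.\end{aligned}\tag{24}$$

*Step 3: the test function.* Take

$$f=\{1-e^{0.3\delta}\,\bar\Phi(z-3\delta/4)/t\}_+,$$

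and split its increments using (4).

Consider a subset with $\tilde p\le t$, so that $z\ge y_0+3\delta/2$. The inequality $\bar\Phi(u+s)\le e^{-us}\bar\Phi(u)$ for $s\ge0$ gives $\bar\Phi(z-5\delta/4)\le e^{-0.3\delta}t$. The positive part is therefore inactive along every adjacent half-swap.

Such a half-swap is an interval of length $k/(2\sigma)$ whose center is within $\delta/4$ of $y$. Since $\phi$ is convex and decreasing on $[1,\infty)$, Jensen's inequality shows that the term assigned to the subset is at least

$$\frac{e^{0.3\delta}}t\,\frac k{2\sigma}\,\phi(y-\delta/2).$$

By (24) and (22), the total assigned to this subset in (23) is at least

$$\frac{e^{0.1\delta}}t\sum_{i\in B,\,j\notin B}\frac{|i-j|(N-|i-j|)}{2N\sigma^2}\ \ge\ \frac{e^{0.1\delta}}t\,\frac{N-1}N\ \ge\ \frac1t .$$

Thus $\mathcal R\le1$, and Lemma 1 proves the theorem. ∎

### A.5. Proof of Theorem 4

Use a scalar outcome as the score. Split $n$ zeros, $n-1$ ones and one value $3/2$ uniformly between the control and arm 1, each of size $n$. Then $\sigma_1^2\ge n/8$, so $\delta_1\le5/\sqrt n$.

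Let $M$ count the nonzero scores in arm 1, and let $J$ indicate that arm 1 contains the value $3/2$. Its score sum is $M+J/2$, where

$$P(M=j)\propto\binom nj^2,\qquad P(J=1\mid M)=M/n.$$

Set $x=\lceil\theta L\sqrt n\rceil$ and $h=n/2+x$, and define

$$G_0=P(M\ge h),\qquad G_1=G_0+P(M=h-1,J=1).$$

The ratio of consecutive probabilities of $M$ is $\{(n-j)/(j+1)\}^2$. This gives $G_0\ge(n+1)^{-1}e^{-Cx^2/n}$ for $x\le n/8$. The ratio is at most $1-x/n$ for $j\ge h-1$, so $G_0\le(n/x)P(M=h-1)$. Hence

$$G_1/G_0\ge1+x/(2n).\tag{25}$$

Hoeffding's inequality [11] gives $P(M\ge n/2+y)\le e^{-2y^2/n}$ for $y\ge0$. Choose $\theta$ small, then $C_1$ large and $c_1$ small. For large $n$ we have $x\le n/8$ and

$$\max\Big\{P(M\ge\tfrac34n-1),\ \tbinom{2n}n^{-1}\Big\}\le\frac\alpha A\le\frac{G_0}{n^2},\qquad G_1\le n^{-3}.\tag{26}$$

For $j=0,1$, put $r_j=\lceil AG_j/\alpha\rceil$ and $\vartheta_j=\alpha r_j/A$. Then $G_j\le\vartheta_j\le(1+n^{-2})G_j$, and $r_1\le A$.

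Write $u_k=\binom{n+k}k^{-1}$, and let $k$ be the least integer with $u_k\le\vartheta_1$. By (26), $k\ge3$. The other arms are deterministic:

- There are $r_0-1$ arms with $n$ subjects of score 2. Their p-values are at most $\alpha/A$.
- There are $r_1-r_0$ arms with $k$ subjects of score $1+1/(4k)$.
- Every remaining arm has all scores equal to $-1$, and hence p-value one.

If $J=1$, each arm of the second kind has p-value $u_k\le\vartheta_1$. The threshold in Lemma 1 is then $t_1=\vartheta_1$.

If $J=0$ and $M<3n/4-1$, the control contains the value $3/2$ and at least $n/4$ ones. For an arm of the second kind, any subset formed from the value $3/2$, two of these ones and $k-3$ of the arm's subjects exceeds the observed sum. For large $n$, its p-value is therefore greater than $(n+1)u_k\ge u_{k-1}>\vartheta_1$. In this case $t_1=\vartheta_0$.

Let $\zeta=P(J=0\mid M\ge h)$. By (26), $\zeta\ge1/5$. Lemma 1, (25) and (26) now give

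$$\begin{aligned}\frac{\mathrm{FDR}}{\pi_0\alpha}&\ge\frac{P(J=0,\ h\le M<\frac34n-1)}{\vartheta_0}+\frac{P(J=1,\ M\ge h-1)}{\vartheta_1}\\&\ge\zeta+\frac{G_1-\zeta G_0}{G_1}-\frac C{n^2}\\&\ge1+\frac x{15n}-\frac C{n^2}.\end{aligned}$$

Since $x\ge\theta L\sqrt n$, the theorem follows. ∎
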